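\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\title{\LARGE \bf
Repeated Inefficient Transfers in Coalitional Blotto Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\begin{document}

\maketitle

\begin{abstract}
Two allies facing a common adversary can sometimes both gain when one gives resources to the other, even if only a fraction $\beta$ of the gift arrives. Among many allies, resources may change hands repeatedly, and part of them is lost each time. This letter determines how much can be lost in this way. We study $N$-player coalitional Blotto games with General Lotto payoffs, and sequences of two-player transfers in which each transfer strictly benefits both parties at the time it is made. We prove that at least a fraction $\beta^{N-1}$ of the total budget survives any such sequence, however long, and that this bound is sharp. We then consider sequences that end with no such transfer left and with every player outnumbered by the adversary. In the worst case, the alliance falls short of its optimal payoff by a factor of exactly $N$ when $\beta=1$, but by a factor of order $\beta^{-N}$ for each fixed $\beta<1$. When the adversary's budget is sufficiently large, a simple rule for ordering the transfers restores the factor $N$ for every $\beta$, and no rule guarantees a smaller one.
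\end{abstract}

\section{Introduction}

Large alliances are often built from agreements between pairs of members. A nation arms a neighbor that later arms another, and an energy producer supports a partner that later supports a third. Each agreement is judged by the two agents who sign it, and each exchange pays its own tariffs or transmission losses. Although every step is sensible, the losses compound, which raises the following question: \textbf{How much can an alliance waste through a series of exchanges that are all mutually beneficial?}

We study this question in the \emph{coalitional Colonel Blotto game} of Kovenock and Roberson \cite{kr2012}, in which two players fight a common adversary on separate fronts. They showed that a gift of budget can help the donor as well as the recipient, because it draws the adversary toward the recipient. Discarding budget cannot help both players \cite{chandan}. The work closest to ours is that of Shah, Paarporn, and Marden \cite{spm}, who introduced the intermediate model in which a fraction $\beta$ of the gift arrives. They characterized when a single transfer can benefit both players and when it can raise their joint payoff.

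Other studies of the two-player game allow contests to be added \cite{gupta} or exchanged \cite{mechanisms}, or make budgets uncertain \cite{fog}. Beneficial transfers have also been studied among three defenders \cite{heyman} and in networks of contests with a different payoff model \cite{diaz}. Sequences of bilateral trades are a classical subject in exchange economies \cite{feldman}. To our knowledge, the accumulation of losses over a sequence of transfers has not been examined in coalitional Blotto games.

In this work, we let $N$ players perform the inefficient transfers of \cite{spm} in any order and as often as they like, provided that each transfer benefits its two parties. Our first contribution, Theorem \ref{thm:budget}, shows that \textbf{at least a fraction $\beta^{N-1}$ of the total budget always survives, and that this fraction is sharp.} The reason is that, under a suitable accounting, no unit of budget ever returns to a player who has held it.

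We then ask what the alliance earns once no mutually beneficial transfer remains. For outcomes in which every player is outnumbered, Theorem \ref{thm:worst} shows that \textbf{any inefficiency changes the worst-case gap to the alliance optimum from linear to exponential in $N$.} Finally, Theorem \ref{thm:best} shows that against a sufficiently large adversary, \textbf{a well-chosen order of transfers restores the linear bound.} These two results are analogues of the price of anarchy \cite{kp} and the price of stability \cite{anshelevich}.

\section{Model}

\subsection{Colonel Blotto Game}

As in \cite{spm}, we use the General Lotto formulation, in which budget constraints hold in expectation. Suppose that Player $i$, with budget $x_i>0$, faces an opposing budget $a_i\geq0$ on contests of total valuation $\phi_i$. Let $c_i\triangleq\phi_i/2$, and call $\rho_i\triangleq a_i/x_i$ the \emph{force ratio}. By \cite{kr2021}, Player $i$'s equilibrium payoff is
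\begin{equation}\label{eq:lotto}
U_i=\begin{cases} c_i(2-\rho_i) & \rho_i\leq1\\ c_i/\rho_i & \rho_i>1,\end{cases}
\end{equation}
and the opponent receives $\phi_i-U_i$. This is the only outside result that we use. As a function of $\rho_i$, the payoff is convex, differentiable, and strictly decreasing, and it never exceeds $c_i/\rho_i$.

\subsection{Coalitional Game with Repeated Transfers}

\subsubsection*{Stage 0: Initial Game}
Each of $N\geq2$ players has a valuation $\phi_i>0$ and an initial budget $X_i>0$. We write $T\triangleq\sum_iX_i$. The adversary has budget $1$.

\subsubsection*{Stage 1: Alliance Formation}
The players perform a finite sequence of transfers with a common parameter $\beta\in(0,1]$. When the budgets are $x$, a \emph{transfer} of $\tau\in(0,x_i)$ from Player $i$ to Player $j\neq i$ yields
\begin{equation*}
\bar x_i=x_i-\tau,\qquad \bar x_j=x_j+\beta\tau,
\end{equation*}
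and leaves the other budgets unchanged. A bar always marks a quantity after a transfer.

\subsubsection*{Stage 2: Adversarial Response}
The adversary observes the budgets $x$ and chooses $\rho\geq0$ to minimize $\sum_iU_i$ subject to $\sum_i\rho_ix_i\leq1$. Ties are resolved by an arbitrary fixed rule. The problem is convex, so $\rho$ is optimal if and only if $\sum_i\rho_ix_i=1$ and there is a multiplier $\lambda>0$ such that, for all $i$,
\begin{equation}\label{eq:kkt}
\lambda x_i\geq\frac{c_i}{\max(1,\rho_i)^2},\quad\text{with equality if }\rho_i>0.
\end{equation}
We say that Player $i$ is \emph{attacked} if $\rho_i>0$ and \emph{outnumbered} if $\rho_i>1$.

\subsubsection*{Stage 3: Final Payoffs}
The players receive the payoffs \eqref{eq:lotto}, which we denote by $U_i(x)$. The \emph{alliance payoff} is $W(x)\triangleq\sum_iU_i(x)$.

Let $S\triangleq\sum_i\sqrt{c_ix_i}$. If every player is outnumbered (Case 3 of \cite{spm} when $N=2$), then \eqref{eq:kkt} gives
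\begin{equation}\label{eq:out}
\rho_i=\frac{1}{S}\sqrt{\frac{c_i}{x_i}},\qquad U_i^2=c_ix_iS^2,\qquad W=S^2.
\end{equation}
Conversely, if the ratios in \eqref{eq:out} all exceed $1$, then they satisfy \eqref{eq:kkt} with $\lambda=S^2$, and by local strict convexity they are the unique best response. We call the adversary \emph{dominant} if
\begin{equation*}
T^2<\frac{\min_i\phi_i}{\sum_i\phi_i}.
\end{equation*}
Since $x_i\leq T$ and $S^2\leq T\sum_ic_i$, a dominant adversary outnumbers every player after any sequence of transfers.

\subsection{Mutually Beneficial Negotiations}

A transfer from $i$ to $j$ is \emph{mutually beneficial} if
\begin{equation*}
U_i(\bar x)>U_i(x)\quad\text{and}\quad U_j(\bar x)>U_j(x).
\end{equation*}
Thus, each pair applies the test of \cite{spm} to the current budgets, without anticipating later transfers. A \emph{negotiation} is a finite, possibly empty, sequence of mutually beneficial transfers starting from $X$. Budgets are \emph{stable} if they admit no mutually beneficial transfer.

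Our benchmark is the \emph{alliance optimal} payoff $W^\dagger$. It is the supremum of $W$ over all budgets that can be reached from $X$ by transfers, whether beneficial or not.

\section{Budget Lost to Mutually Beneficial Transfers}

We first determine how much budget a negotiation can destroy. The result holds in every game.

\begin{theorem}\label{thm:budget}
Let $N\geq2$ and $\beta\in(0,1]$. No transfer in a negotiation lowers the payoff of any player, and the final budgets $x$ satisfy
\begin{equation}\label{eq:survive}
\sum_ix_i\geq\beta^{N-1}\,T.
\end{equation}
For every $N$ and $\beta$, the constant $\beta^{N-1}$ is the best possible, even among games with a dominant adversary.
\end{theorem}

Two comments are in order. First, \eqref{eq:survive} does not depend on the number of transfers, even though a player may alternate between giving and receiving. Second, the bound is not a consequence of rising payoffs alone. After the proof, we show that it fails completely for agreements among three players, even if all three strictly gain each time.

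\begin{proof}
We derive an inequality for a single transfer, use it to trace individual units of budget, and then give a matching example.

\subsubsection*{Step 1: A single transfer}
Consider two budget vectors $x,\bar x$ with responses $\rho,\bar\rho$ and multipliers $\lambda,\bar\lambda$. For every player $k$, condition \eqref{eq:kkt} gives
\begin{gather}
\bar\rho_k<\rho_k\ \Longrightarrow\ \bar\lambda\bar x_k\geq\lambda x_k,\label{eq:c1}\\
\bar\lambda\bar x_k>\lambda x_k\ \Longrightarrow\ \bar\rho_k=0\ \text{ or }\ \bar\rho_k<\rho_k,\label{eq:c2}\\
\rho_k\sqrt{\lambda x_k}=\sqrt{c_k}\,\min(\rho_k,1).\label{eq:c3}
\end{gather}

Suppose that $\bar x$ results from a mutually beneficial transfer of $\tau$ from $i$ to $j$. The donor gains, so $\bar\rho_i<\rho_i$, and \eqref{eq:c1} yields
\begin{equation}\label{eq:lam}
\bar\lambda/\lambda\geq x_i/\bar x_i=1+\tau/\bar x_i>1.
\end{equation}
No other budget decreases, so \eqref{eq:c2} gives $\bar\rho_k\leq\rho_k$ for all $k$. This proves the first assertion.

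It now follows from \eqref{eq:c3} that $\bar\rho_k\sqrt{\bar\lambda\bar x_k}\leq\rho_k\sqrt{\lambda x_k}$ for all $k$. Multiply by $\sqrt{\bar x_k/\lambda}$ and sum over $k$. Since $\sum_k\bar\rho_k\bar x_k=\sum_k\rho_kx_k=1$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\frac{\bar\lambda}{\lambda}\leq\Big(\sum_k\rho_k\sqrt{x_k\bar x_k}\Big)^2\leq\sum_k\rho_k\bar x_k=1+\tau(\beta\rho_j-\rho_i).
\end{equation*}
Comparing this with \eqref{eq:lam}, we obtain
\begin{equation}\label{eq:key}
\beta\rho_j\geq\rho_i+\frac{1}{\bar x_i}>\frac{1}{\bar x_i}.
\end{equation}

\subsubsection*{Step 2: Peaks}
At any point of a negotiation, let the \emph{peak} $M_j$ be the largest budget that Player $j$ has held so far. At all times $\rho_jx_j\leq1$, and $\rho_j$ never increases. Hence
\begin{equation}\label{eq:peak0}
\rho_jM_j\leq1.
\end{equation}
By \eqref{eq:key}, every transfer from $i$ to $j$ in a negotiation therefore satisfies
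\begin{equation}\label{eq:peak}
x_j\leq M_j<\beta\bar x_i,
\end{equation}
where $M_j$ is the peak before the transfer. In particular, the donor keeps more than the recipient has ever had before.

\subsubsection*{Step 3: Tokens}
We arrange each budget in a stack and assign heights to its units, a device familiar from load balancing \cite{ghosh}. Player $i$'s stack is the interval $(0,x_i]$. A transfer from $i$ to $j$ moves the point at height $h\in(\bar x_i,x_i]$ of the donor's stack to height
\begin{equation*}
\bar h=x_j+\beta(h-\bar x_i)
\end{equation*}
of the recipient's stack, and leaves all other points in place. This is a bijection from the old stacks to the new ones. A \emph{token} is a point of an initial stack, followed through these bijections. The initial stacks split into finitely many intervals of tokens that travel together, and each move multiplies the length of such an interval by $\beta$.

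By \eqref{eq:peak}, whenever a token leaves height $h$ for Player $j$,
\begin{equation}\label{eq:token}
\bar h<\beta h\qquad\text{and}\qquad M_j<\beta h.
\end{equation}
The first inequality shows that a token's height never increases. If Player $j$ had held this token earlier, it would have been at a height of at least $h$. This would give $M_j\geq h$, contradicting the second inequality. Hence \emph{no token returns to a previous holder}. Each token thus moves at most $N-1$ times, which proves \eqref{eq:survive}.

\subsubsection*{Step 4: Sharpness}
In all examples that use \eqref{eq:out}, we list budgets up to a common factor, which is taken small enough to make the adversary dominant. By \eqref{eq:out}, this factor affects neither ratios of payoffs nor which transfers are mutually beneficial.

Fix $b>0$, and define $h_N=b$ and $h_k=1+h_{k+1}/\beta$ for $k<N$, so that
\begin{equation}\label{eq:chain}
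h_1=\sum_{k=0}^{N-2}\beta^{-k}+b\,\beta^{-(N-1)}.
\end{equation}
For large $\Lambda$, let $c_k=\Lambda^k$ and $\varepsilon=\Lambda^{-N}$. Player 1 starts with $h_1+\varepsilon$, and every other player starts with $\varepsilon$. For $k=1,\dots,N-1$ in turn, Player $k$ sends $h_k-1$ to Player $k+1$. This leaves Player $k$ with $1+\varepsilon$ and Player $k+1$ with $h_{k+1}+\varepsilon$.

As $\Lambda\to\infty$, the $k$th transfer raises $S^2$ from $(h_k+o(1))\Lambda^k$ to $(h_{k+1}+o(1))\Lambda^{k+1}$, while the donor's budget shrinks by a bounded factor. By \eqref{eq:out}, every transfer is mutually beneficial for large $\Lambda$. The surviving fraction of the budget tends to $(N-1+b)/h_1$, which in turn tends to $\beta^{N-1}$ as $b\to\infty$.
\end{proof}

To see that the restriction to pairs is essential, let $N=3$ and $\beta<1$, and allow a donor to serve two recipients at once. Take $c=(1,1,\Lambda)$ and budgets $(1,1,\eta)$. In each of $n$ rounds, whichever of Players 1 and 2 has more gives up half of their budget. They send Player 3 enough to triple that player's budget, and send the remainder to the other player. Each round multiplies $x_1+x_2$ by a factor between $1/2$ and $(3+\beta)/4$, so all $n$ rounds are affordable when $\eta$ is small.

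As $\Lambda\to\infty$, each round multiplies $S^2$ by a factor tending to $3$, and no budget is more than halved. By \eqref{eq:out}, all three players strictly gain in every round. However, the surviving fraction is at most $((3+\beta)/4)^n+3^n\eta$, which can be made arbitrarily small.

\section{Alliance Payoff after a Negotiation}

The budget lost in a negotiation never lowers a payoff, but it can put better outcomes permanently out of reach. In this section, we measure this effect by comparing stable outcomes with the alliance optimum. Define
\begin{equation*}
R_N(\beta)\triangleq\sup\frac{W^\dagger}{W(x)},
\end{equation*}
where the supremum is over all $N$-player games and all negotiations whose final budgets $x$ are stable and leave every player outnumbered. For $\beta<1$, let
\begin{align*}
B(\beta)&\triangleq\frac{1+\beta}{1-\beta}+\log_{1/\beta}\frac{17}{1-\beta},\\
C(\beta)&\triangleq1+3\beta+(1+\beta)B(\beta).
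\end{align*}

\begin{theorem}\label{thm:worst}
Let $N\geq2$ and $\beta\in(0,1]$.

(a) The worst-case ratio satisfies
\begin{equation*}
1+\sum_{k=0}^{N-2}\beta^k\ \leq\ \beta^{N-2}R_N(\beta)\ \leq\ (2-\beta)N.
\end{equation*}
The lower bound holds even among games with a dominant adversary.

(b) If $\beta<1$ and $N\geq3$, then $\beta^{N-2}R_N(\beta)\leq C(\beta)$.

(c) If a negotiation ends at stable budgets $x$ where every player is attacked, though not necessarily outnumbered, then $W^\dagger\leq4N^2\beta^{-N}W(x)$.
\end{theorem}

The bounds in (a) coincide when transfers are efficient, giving $R_N(1)=N$. For each fixed $\beta<1$, parts (a) and (b) determine $R_N(\beta)$ up to a factor independent of $N$, so that $R_N(\beta)=\Theta(\beta^{-N})$. Moreover, $C(\beta)\to2$ as $\beta\to0$. Hence, uniformly in $N\geq3$,
\begin{equation*}
R_N(\beta)=(2+o(1))\,\beta^{-(N-2)}\quad\text{as }\beta\to0.
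\end{equation*}

Part (c) shows that the exponential rate is the same when the players are only required to be attacked. That requirement cannot be dropped, because an unattacked player has nothing to gain from a transfer. For example, if $\phi=(1,\varepsilon^2)$ and $X=(\varepsilon,1)$ with $\varepsilon$ small, then Player 2 is not attacked and $X$ is stable. Here $W(X)=\varepsilon/2+\varepsilon^2$, whereas $W^\dagger\geq\beta/4$.

\begin{proof}
Stability limits the final budgets, and the tokens convert this limit into a bound on the initial budgets. From Step 2 onward, $x$, $\rho$, $\lambda$, and $a_i=\rho_ix_i$ refer to the end of the negotiation. Recall that $\sum_ia_i=1$.

\subsubsection*{Step 1: Lower bound}
Take $b=\beta$ in the example \eqref{eq:chain}. The final budgets are $(1+\varepsilon,\dots,1+\varepsilon,\beta+\varepsilon)$. No pair satisfies $x_j<\beta x_i$, so these budgets are stable by \eqref{eq:peak}. Their alliance payoff is $(\beta+o(1))\Lambda^N$. On the other hand, sending $h_1$ directly from Player 1 to Player $N$ shows that $W^\dagger\geq\beta h_1\Lambda^N$. Thus $R_N(\beta)\geq h_1$, which is the lower bound in (a).

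\subsubsection*{Step 2: Stability and the optimum}
Suppose that every player is outnumbered. Then \eqref{eq:out} holds near $x$, and for a transfer from $i$ to $j$,
\begin{equation*}
\frac{d}{d\tau}\ln\big(\bar x_i\bar S^2\big)\Big|_{\tau=0}=\beta\rho_j-\rho_i-\frac1{x_i}.
\end{equation*}
If this is positive, then a small transfer benefits the donor and raises $S$, so it also benefits the recipient. The converse follows from \eqref{eq:key}. Therefore, a mutually beneficial transfer from $i$ to $j$ exists if and only if
\begin{equation}\label{eq:open}
\beta\rho_jx_i>1+a_i.
\end{equation}
Let $K$ be a player with the largest force ratio, and let $H\triangleq1/(\beta\rho_K)$. Stability and \eqref{eq:peak0} give
\begin{equation}\label{eq:caps}
\begin{gathered}
x_i\leq(1+a_i)H\quad\text{for }i\neq K,\\
x_K=a_K\beta H,\qquad M_K\leq\beta H.
\end{gathered}
\end{equation}

Next, let $p_i\triangleq\max(\rho_i,\beta\rho_K)$ and $Q\triangleq\sum_ip_iX_i$. Since $\beta p_j\leq p_i$ for all $i$ and $j$, no transfer increases the $p$-weighted sum of the budgets. Hence the adversary can afford the force ratios $\rho/Q$ against any budgets reachable from $X$. These ratios hold Player $i$ to at most $Qc_i/\rho_i=QU_i(x)$, so
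\begin{equation}\label{eq:Q}
W^\dagger\leq Q\,W(x).
\end{equation}
We have $p_i\leq\beta\rho_K+(1-\beta)\rho_i$. We also have $\sum_i\rho_iX_i\leq1$, because force ratios never increase in a negotiation. Thus
\begin{equation}\label{eq:QT}
Q\leq T/H+1-\beta.
\end{equation}

\subsubsection*{Step 3: Upper bound in (a)}
In Steps 3--5, we measure heights, lengths, and peaks in units of $H$. Define the \emph{weight} $\omega$ of a set of tokens as its final length, where tokens that have ever been held by $K$ count $1/\beta$ times.

By \eqref{eq:caps}, the final stack of $K$ has weight $a_K$. A token that has left $K$ lies below height $\beta^2$, by \eqref{eq:token} and \eqref{eq:caps}. The final stack of $i\neq K$ therefore has weight at most $1+a_i+\beta(1-\beta)$. Consequently, the final stacks of any $k$ players that include $K$ have total weight at most
\begin{equation}\label{eq:weight}
k+(k-1)\beta(1-\beta)\leq2k.
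\end{equation}

For each token, let $m$ be the number of players other than $K$ who never hold it. The token moves $N-2-m$ times if $K$ never holds it, and $N-1-m$ times otherwise. Recovering initial lengths from final lengths gives
\begin{equation}\label{eq:T}
T/H=\beta^{-(N-2)}\int\beta^m\,d\omega.
\end{equation}
Using $\beta^m\leq1$, \eqref{eq:QT}, and \eqref{eq:weight} with $k=N$, we find
\begin{equation*}
\beta^{N-2}Q\leq N+(N-1)\beta(1-\beta)+1-\beta\leq(2-\beta)N.
\end{equation*}
Together with \eqref{eq:Q}, this proves (a).

\subsubsection*{Step 4: Few players have high peaks}
Let $2\leq k\leq N$. We claim that if $N-k+1$ players have final peaks of at least $G$, then
\begin{equation}\label{eq:G}
G\leq2k\,\beta^{-(k-2)}.
\end{equation}
We may assume $G>\beta$, so that $K$ is not one of these players. Consider the first moment at which all of their peaks are at least $G$. At that moment one of them, say $i$, holds at least $G$. By \eqref{eq:token}, the tokens at heights $(0,G]$ in the stack of $i$ can afterward move only to the remaining $k-1$ players, who include $K$. Each such token therefore makes at most $k-2$ further moves, or at most $k-1$ if it visits $K$. These tokens thus have weight at least $\beta^{k-2}G$. They end with $i$ or with one of those $k-1$ players, so \eqref{eq:weight} gives \eqref{eq:G}.

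\subsubsection*{Step 5: Few tokens make long journeys}
Let $\beta<1$, and fix an integer $r\geq0$ and a height $\ell\in(0,1]$. Call a token \emph{long} if it has $m\leq r$ and ends at height $\ell$ with a player other than $K$. Each player ends with at most one long token. We claim that the number of long tokens is at most
\begin{equation}\label{eq:long}
1+2r+\log_{1/\beta}\frac{2r+6}{\ell}.
\end{equation}
This is clear if $r\geq N-2$, so suppose that $r\leq N-3$. Then every long token has moved. If there are any, let $\alpha$ be the one whose last move is earliest. At most $r$ long tokens end with players who never held $\alpha$.

Any remaining long token $\alpha'\neq\alpha$ ends with a player $j$ who held $\alpha$ when $\alpha$ still had $d\geq1$ moves to make. By \eqref{eq:token}, Player $j$ held $\alpha$ at a height of at least $\ell\beta^{-d}$. By the choice of $\alpha$, this happened before $\alpha'$ reached $j$. Applying \eqref{eq:token} to the last move of $\alpha'$ shows that $\alpha'$ was above height $\ell\beta^{-d-1}$ before that move, and hence with all of its previous holders.

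There are at least $N-2-r$ such holders, so \eqref{eq:G} with $k=r+3$ gives $\ell\beta^{-d-1}\leq(2r+6)\beta^{-r-1}$. Equivalently,
\begin{equation*}
d\leq r+\log_{1/\beta}\frac{2r+6}{\ell}.
\end{equation*}
Distinct players $j$ have distinct values of $d$, which proves \eqref{eq:long}.

The integral of \eqref{eq:long} over $\ell\in(0,1]$ is
\begin{equation*}
B_r\triangleq1+2r+\log_{1/\beta}\big(e(2r+6)\big),
\end{equation*}
and its integral over $(0,\beta^2]$ is $\beta^2(B_r+2)$. The tokens that end with $K$ or above height $1$ have total weight at most $\sum_ia_i=1$. Therefore,
\begin{align*}
\omega\{m\leq r\}&\leq1+B_r+(\beta^{-1}-1)\beta^2(B_r+2)\\
&\leq1+2\beta+(1+\beta)B_r.
\end{align*}
Since $\beta^m=\sum_{r\geq m}(1-\beta)\beta^r$, the integral in \eqref{eq:T} is the average of $\omega\{m\leq r\}$ over a geometric variable $r$ with mean $\beta/(1-\beta)$. The function $B_r$ is concave in $r$, and its value at this mean is at most $B(\beta)$ because $6e<17$. Jensen's inequality gives
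\begin{equation*}
\int\beta^m\,d\omega\leq1+2\beta+(1+\beta)B(\beta).
\end{equation*}
For $N\geq3$ we have $\beta^{N-2}(1-\beta)\leq\beta$, so \eqref{eq:Q}, \eqref{eq:QT}, and \eqref{eq:T} prove (b).

\subsubsection*{Step 6: Proof of (c)}
Now assume only that every player is attacked, and let $J$ be a player with the largest valuation. If $c_J\leq2W(x)$, then $W^\dagger\leq2Nc_J\leq4NW(x)$, and we are done. Suppose that $c_J>2W(x)$.

By \eqref{eq:lotto} and \eqref{eq:kkt}, $\lambda a_i\leq U_i(x)$ for all $i$. Hence $\lambda\leq W(x)$, and $\mu\triangleq\lambda/c_J<1/2$. Since $U_J(x)<c_J$, Player $J$ is outnumbered, and \eqref{eq:kkt} gives $x_J=a_J^2\mu\leq\mu$.

Suppose that $x_i>4\mu/\beta$ for some $i\neq J$. Player $i$ can then raise the budget of $J$ to $\bar x_J=2\mu$ while keeping $\bar x_i>x_i/2$. If the new multiplier satisfied $\bar\lambda<2\lambda$, then $\bar\lambda\bar x_J<4\mu^2c_J<c_J$. By \eqref{eq:kkt}, the adversary would then allocate $\sqrt{c_J\bar x_J/\bar\lambda}>1$ against $J$, which is impossible. Hence $\bar\lambda\geq2\lambda$. Both players were attacked, so \eqref{eq:c2} shows that both strictly gain, contradicting stability.

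Thus every final budget is at most $4\mu/\beta$, and Theorem \ref{thm:budget} gives $T\leq4N\mu\beta^{-N}$. The adversary can always afford the force ratio $1/T$ on every front, so
\begin{equation*}
W^\dagger\leq Nc_JT\leq4N^2\beta^{-N}\lambda\leq4N^2\beta^{-N}W(x).\qedhere
\end{equation*}
\end{proof}

\section{Ordering Inefficient Transfers}

The exponential gap in Theorem \ref{thm:worst} arises when resources are relayed through many players. We now show that relaying can be avoided without asking anyone to make an unprofitable transfer. Call a player \emph{willing} if they are the donor of some mutually beneficial transfer at the current budgets. While a willing player exists, repeat the following rule:
\begin{enumerate}
\item Choose as donor a willing player with the largest $x_i/\phi_i$.
\item Choose as recipient a player with the smallest $x_j/\phi_j$.
\item Increase $\tau$ from zero until the derivative of the donor's payoff vanishes or the recipient's budget has doubled, whichever happens first.
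\end{enumerate}

\begin{theorem}\label{thm:best}
Let $N\geq2$ and $\beta\in(0,1]$, and suppose that the adversary is dominant. The rule produces a negotiation in which no player both gives and receives. It ends at stable budgets $x$ with
\begin{equation*}
\sum_ix_i\geq\beta T\qquad\text{and}\qquad W^\dagger\leq N\,W(x).
\end{equation*}
For every $N$ and $\beta$, no method of choosing negotiations guarantees a factor smaller than $N$ in these games.
\end{theorem}

Thus, against a dominant adversary, the best achievable payoff guarantee does not depend on $\beta$. The exponential loss in Theorem \ref{thm:worst} comes from the choice of which beneficial transfers to make.

\begin{proof}
We show that donors and recipients remain separate, and then evaluate the bound \eqref{eq:Q}.

\subsubsection*{Step 1: One application of the rule}
Let $z_i\triangleq\sqrt{x_i/c_i}$ and $z_{\min}\triangleq\min_iz_i$, so that $\rho_i=1/(Sz_i)$ and $S=\sum_ix_i/z_i$. Condition \eqref{eq:open} becomes
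\begin{equation*}
g_{ij}\triangleq x_i\left(\frac{\beta}{z_j}-\frac1{z_i}\right)-S>0.
\end{equation*}
Since $S\geq x_i/z_i+x_j/z_j$, we have
\begin{equation}\label{eq:gap}
g_{ij}\geq0\ \Longrightarrow\ z_j\leq\beta z_i/2\ \text{ and }\ x_j\leq\beta x_i.
\end{equation}

The selected pair starts with $g_{ij}>0$. As $\tau$ grows, the derivative of the donor's payoff has the sign of $g_{ij}$, which becomes negative before the donor's budget runs out. The transfer is therefore well defined, raises $S$, and is mutually beneficial. It ends with $\bar g_{ij}\geq0$, so \eqref{eq:gap} gives $\bar z_j\leq\beta\bar z_i/2$ and $\beta\tau\leq\beta\bar x_i$. In particular, $z_{\min}$ never decreases, and the donor keeps at least half of their budget.

\subsubsection*{Step 2: Separation}
A recipient's budget at most doubles, so a recipient is left with $z_j\leq\sqrt2\,z_{\min}$. By \eqref{eq:gap}, a willing player must have $z_j\geq2z_{\min}$. Since $z_{\min}$ never decreases, a recipient is never willing again. An unwilling bystander also remains unwilling, because neither $z_{\min}$ nor $S$ decreases.

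The set of willing players therefore only shrinks, and their values of $z$ never increase. Hence the value $\zeta$ of $z$ for the selected donor, taken just before the transfer, is nonincreasing from one transfer to the next. After any transfer, we have $z_{\min}\leq\beta\zeta/2$, while every player $i$ who has donated so far has $z_i\geq\zeta/\sqrt2$. It follows that $z_{\min}<\beta z_i$. Thus a past donor $i$ is never selected as a recipient, and always satisfies $\rho_i\leq\beta\max_k\rho_k$. Since no budget is sent twice, at least $\beta T$ survives.

\subsubsection*{Step 3: Termination}
The budgets of recipients never decrease and are bounded by $T$, so only finitely many transfers double a budget. Every other transfer ends with $g_{ij}=0$. From then on, $x_i$ and $z_i$ do not increase, while $z_j$ and $S$ do not decrease. Hence $g_{ij}$ remains nonpositive, and this pair is never selected again. The rule therefore stops after finitely many transfers, and the final budgets are stable.

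\subsubsection*{Step 4: Payoff}
Define $K$, $p$, and $Q$ at the final budgets as in \eqref{eq:Q}. Let $\mathcal R$ be the set of recipients and $D$ the total amount sent. Every donor has $p_i=\beta\rho_K$, and the recipients gain $\beta D$ in total. Thus
\begin{align*}
Q&\leq\sum_{i\notin\mathcal R}p_ix_i+\beta\rho_KD+\sum_{j\in\mathcal R}\rho_KX_j\\
&=\sum_{i\notin\mathcal R}p_ix_i+\sum_{j\in\mathcal R}\rho_Kx_j.
\end{align*}
The term of Player $K$ equals $a_K$. For any other $i\notin\mathcal R$, stability gives $p_ix_i\leq1+a_i$. For any other $j\in\mathcal R$, Step 2 gives $\rho_Kx_j\leq\sqrt2\,a_j\leq1+a_j$. Summing yields $Q\leq N$, and \eqref{eq:Q} gives the payoff bound.

\subsubsection*{Step 5: Sharpness}
Take $c=(1,\dots,1,\Lambda)$ and initial budgets $(1,\dots,1,\beta)$. These budgets are stable by \eqref{eq:peak}, so the only negotiation is the empty one, with payoff $(\beta+o(1))\Lambda$. Sending almost everything to Player $N$ shows that $W^\dagger\geq N\beta\Lambda$. Letting $\Lambda\to\infty$ rules out every factor smaller than $N$.
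\end{proof}

To illustrate the three results, consider ten players who face a dominant adversary with $\beta=1/2$. A negotiation can leave them with arbitrarily close to $1/512$ of their total budget, but never with less. The worst-case ratio between the optimal payoff and the payoff at a stable outcome lies between $767$ and $3840$. Under the rule of Theorem \ref{thm:best}, at least half of the budget survives and the ratio is at most $10$.

\section{Conclusion}

We studied coalitional Blotto games in which pairs of players repeatedly make inefficient, mutually beneficial transfers. Such transfers never harm a third player, and the sharp lower bound on the surviving fraction of the budget is $\beta^{N-1}$. They can nevertheless leave the alliance at a stable outcome that is exponentially far from its optimum, a loss that a simple ordering rule reduces to a factor of $N$ when the adversary is dominant. We have not determined the exact value of $R_N(\beta)$ for $0<\beta<1$. It also remains open how much is lost when players anticipate later transfers.

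\end{document}
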